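\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\Imax}{\mathrm{I}_{\max}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\trnorm}[1]{\|#1\|_{\mathrm{tr}}}
\DeclareMathOperator{\Tr}{Tr}

\title{The Entanglement Cost of One-Shot Compression:\\ A Short Proof by Moments}
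\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bab Hadiashar and Nayak proved that some ensembles of $m$-dimensional quantum
states carry little information, yet cannot be visibly compressed unless
communication and shared entanglement add up to nearly $\log m$ qubits. We give
a short, self-contained proof of their theorem. The lower bound uses one formula
for the moments of a random unit vector, convexity, and the law of large
numbers. These replace the two nets, the Stinespring dilation, and the
concentration of measure on the unitary group in the original argument.

The statement also improves slightly. For every $k\ge 6$ dividing $m$, we obtain
a finite uniform ensemble with mutual information and max-information $\log k$,
for which any one-way protocol with average trace-norm error below $1/2$ has
total cost at least $\log m-\log 48$. Here entanglement is measured by the
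logarithm of the Schmidt rank, as in the original theorem.
\end{abstract}

\section{Introduction}

\subsection{Visible compression}

Suppose that Alice and Bob agree on a list $\rho_1,\dots,\rho_n$ of quantum
states on $\C^m$. Alice is told a uniformly random index $x$, and sends Bob one
quantum message, from which he should produce a state close to $\rho_x$. This is
\emph{visible compression}: the sender knows which state is wanted. The parties
may also draw on an entangled state that they shared before $x$ was chosen. A
protocol thus has two costs, the number of qubits in the message and the number
of qubits needed to hold Bob's half of the shared state.

Sending $\rho_x$ itself takes $\log m$ qubits and no entanglement. With enough
entanglement, and at constant error, the length of the message can instead be
bounded in terms of the information that $\rho_x$ carries about
$x$~\cite{JRS05,BNR18}. This may be far less than $\log m$. It is natural to ask
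whether the two costs can always be made small together.

\subsection{The cost of compression}

Bab Hadiashar and Nayak~\cite[Theorem~1.1]{BN20} showed that they cannot. The
purpose of this article is to give a simple proof of their theorem, in the
following form. The terms are defined in Section~\ref{sec-prelim}.

\begin{theorem}
\label{thm-main}
Let $k\ge 6$ be an integer and let $m$ be a positive multiple of $k$. There is
an ensemble of $n$ equally likely states $\rho_x$ on $\C^m$, with $n$ depending
only on $k$ and $m$, such that the following hold for every $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] The state $\tau=\frac1n\sum_x\proj{x}^A\otimes\rho_x^B$ satisfies
$\rI(A:B)_\tau=\Imax(A:B)_\tau=\log k$.
\item[(ii)] Some one-way protocol with shared entanglement visibly compresses
the ensemble with average error at most $\epsilon/2$ and communication cost at
most
\[
\tfrac12\log k+\tfrac12\log\ln\tfrac4\epsilon+1 .
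\]
\item[(iii)] In every one-way protocol that visibly compresses the ensemble with
average error at most $\epsilon/2$, the communication and entanglement costs add
up to at least
\[
\log m-\log 48 .
\]
\end{itemize}
\end{theorem}

The statement in Ref.~\cite{BN20} assumes that $k\ge 6/(1-\epsilon)$ and
$m\ge c_1(\ln k)/(1-\epsilon)^2$, and its lower bound is
$\log m-3\log\frac1{1-\epsilon}-c_2$, for universal constants $c_1,c_2$. It
expresses the cost in (ii) as $\frac12\log k+\mathrm{O}(\log\log\frac1\epsilon)$.
Theorem~\ref{thm-main} therefore implies it, with any $c_1>0$ and with
$c_2=\log 48$.

The difficulty lies in part~(iii), and the idea of our proof is as follows. Each
$\rho_x$ is proportional to a projection $P_x$ of rank $m/k$. If the total cost
is $\log d$, then Bob applies a fixed channel to a $d$-dimensional state, and
needs the output to pass the test $P_x$. Replace the state he receives by a
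\emph{random} pure state, independent of $x$. On average, this reduces the $d$th
power of the probability of passing by a factor of at most $4^d$. But the output
is now independent of $x$, and for a suitable ensemble the same $d$th power then
has mean at most about $(1/k+d/m)^d$. Taking $d$th roots, we find that the
original output passes with probability at most $4(1/k+d/m)$. So $d$ must be a
constant fraction of $m$.

\subsection{Related work and comparison of proofs}

The form of the ensemble, and the use of the projections $P_x$ as tests, go back
to Jain, Radhakrishnan, and Sen~\cite{JRS03}, who treated unitary decompression.
Bab Hadiashar and Nayak~\cite{BN20} extended their method to all channels. They
dilate the channel to obtain a subspace of a larger space. They handle one such
subspace with a net of vectors, a Lipschitz estimate, and the concentration
theorem for the unitary group. A second net, of subspaces, and further union
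bounds then cover all channels. In our proof the ensemble is fixed by a moment
condition that does not mention channels. One chain of three inequalities then
applies to every channel, so no union bound over protocols is needed.

Kundu and Lalonde~\cite[Theorem~1.4]{KL26} gave another proof of
incompressibility, for the continuous ensemble of all normalized projections of
a given rank. They deduce it from a lower bound on the smooth min-entropy of the
entangled state used in remote state preparation. That bound is proved by
running the protocol in superposition, applying a majorization theorem for local
operations and classical communication, and controlling the spectra of Bob's
states conditioned on the message. Their results cover a finer measure of
entanglement and a wider range of errors than Theorem~\ref{thm-main}, and we do
not reprove these extensions. Wolff \emph{et al.}~\cite{WCDHW26} recently proved
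incompressibility in a different model, in which the compressor is a channel
acting on the quantum system alone.

Bounding a maximum by a high moment is a known technique.
Barvinok~\cite{Barvinok02} developed it for functions on group orbits, and
Harrow~\cite[Section~3]{Harrow13} used it in place of nets to study the
entanglement of random subspaces. Our two lemmas are standard estimates of this
kind. What we contribute is the observation that, when applied on the input and
output sides of Bob's channel, they give the whole lower bound. The protocol for
part~(ii) is the known rejection sampling protocol~\cite{JRS05,BNR18}, whose
analysis we include.

Neither Theorem~\ref{thm-main} nor its counterpart in Ref.~\cite{BN20} bounds
$n$. The more detailed Theorem~3.3 and Corollary~3.5 of that article do give a
polynomial number of states. We recover these refinements from the same two
lemmas, at the price of one net.

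\paragraph{Organization.}
Section~\ref{sec-prelim} fixes notation and the model.
Section~\ref{sec-main} contains the complete proof of Theorem~\ref{thm-main}.
Appendix~\ref{sec-size}, on which that proof does not depend, bounds the number
of states.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Notation and background}

Background on quantum information may be found in Ref.~\cite{Watrous18}. We
write $[n]=\{1,\dots,n\}$, take $\log$ to base $2$, and denote the operator and
trace norms by $\norm{\cdot}$ and $\trnorm{\cdot}$. All projections are
orthogonal. For states $\rho,\sigma$ and a projection $P$,
\begin{equation}
\label{eq-test}
\Tr(P\rho)-\Tr(P\sigma)\;\le\;\tfrac12\trnorm{\rho-\sigma}.
\end{equation}
The adjoint $\Psi^*$ of a channel $\Psi$ is defined by
$\Tr(\Psi^*(X)\,\sigma)=\Tr(X\,\Psi(\sigma))$. It preserves positivity and maps
the identity to the identity.

Let $\tau=\frac1n\sum_x\proj{x}^A\otimes\rho_x^B$, and let $\rS$ denote von
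Neumann entropy. The \emph{mutual information} of $\tau$ is
$\rI(A:B)_\tau=\rS\big(\frac1n\sum_x\rho_x\big)-\frac1n\sum_x\rS(\rho_x)$. Its
\emph{max-information} $\Imax(A:B)_\tau$ is the least $\lambda$ for which some
state $\sigma$ satisfies $\tau\le 2^\lambda\,\tau^A\otimes\sigma$, or
equivalently, $\rho_x\le 2^\lambda\sigma$ for all $x$.

We use one classical formula.

\begin{proposition}
\label{prop-moments}
Let $Q$ be a projection of rank $s\ge1$ on $\C^D$, and let $\ket{\bv}$ be a
uniformly random unit vector in $\C^D$. For every integer $t\ge1$,
\[
\E\big[\bra{\bv}Q\ket{\bv}^t\big]
\;=\;\frac{s(s+1)\cdots(s+t-1)}{D(D+1)\cdots(D+t-1)} .
\]
\end{proposition}

\begin{proof}
Take $\ket{\bv}=\bg/\norm{\bg}$ for a standard complex Gaussian vector $\bg$.
The direction of $\bg$ is independent of its length, so
$\E\norm{Q\bg}^{2t}=\E\norm{\bg}^{2t}\cdot\E[\bra{\bv}Q\ket{\bv}^t]$. The
variable $\norm{Q\bg}^2$ is a sum of $s$ independent exponential variables of
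mean $1$. It has density $y^{s-1}\e^{-y}/(s-1)!$, and hence $t$th moment
$s(s+1)\cdots(s+t-1)$. The same holds for $\norm{\bg}^2$ with $D$ in place of
$s$.
\end{proof}

\subsection{Compression protocols}
\label{sec-protocols}

We work in the model of Ref.~\cite{BN20}. Alice and Bob begin with a pure state,
independent of $x$, on registers $E_{\mathrm A}E_{\mathrm B}$. Alice applies to
$E_{\mathrm A}$ an operation that depends on $x$, and sends a register $M$ to
Bob. He applies a fixed channel to $ME_{\mathrm B}$ and outputs a state
$\widetilde\rho_x$ on $\C^m$. The \emph{average error} is
$\frac1n\sum_x\trnorm{\rho_x-\widetilde\rho_x}$. The \emph{communication cost}
is $\log\dim M$, and the \emph{entanglement cost} is $\log R$, where $R$ is the
Schmidt rank of the shared state.

Bob's half of the shared state is supported on a fixed $R$-dimensional subspace,
and Alice's operation does not change this. Hence, if the two costs add up to
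$\log d$, that is, if $d=R\dim M$, then
\begin{equation}
\label{eq-protocol}
\widetilde\rho_x=\Psi(\sigma_x)\qquad\text{for all }x,
\end{equation}
for some states $\sigma_x$ on $\C^d$ and a single channel $\Psi$ from $\C^d$ to
$\C^m$. This is all we use about a protocol in the lower bound.

\section{The main result}
\label{sec-main}

Throughout, $k$ divides $m$. We fix projections $Q_1,\dots,Q_k$ on $\C^m$, each
of rank $m/k$, that sum to $\id$. We let $\bP=\bU Q_1\bU^*$, where $\bU$ is a
Haar-random unitary operator. Each $\bU Q_j\bU^*$ has the same distribution as
$\bP$.

\subsection{Two moment bounds}

The first lemma compares the best state for a test with a random state.

\begin{lemma}
\label{lem-input}
Let $X$ be a positive semi-definite operator on $\C^d$, and let $\ket{\bv}$ be a
uniformly random unit vector in $\C^d$. For every integer $t\ge1$,
\[
\norm{X}^t\;\le\;2^{d+t-1}\;\E\big[\bra{\bv}X\ket{\bv}^t\big].
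\]
\end{lemma}

\begin{proof}
We have $X\ge\norm{X}\,Q$, where $Q$ projects onto one top eigenvector of $X$.
Proposition~\ref{prop-moments} with $s=1$ gives
$\E[\bra{\bv}Q\ket{\bv}^t]=\binom{d+t-1}{t}^{-1}\ge2^{-(d+t-1)}$.
\end{proof}

The second says that a fixed state does poorly on a random test.

\begin{lemma}
\label{lem-output}
For every state $\omega$ on $\C^m$ and every integer $t\ge1$,
\[
\E\big[(\Tr\bP\omega)^t\big]\;\le\;\Big(\frac1k+\frac{t-1}m\Big)^t .
\]
\end{lemma}

\begin{proof}
The left side is convex in $\omega$, so we may assume that $\omega=\proj{w}$ is
pure. Since $\bU^*\ket{w}$ is a uniformly random unit vector,
Proposition~\ref{prop-moments} shows that the left side equals
$\prod_{i=0}^{t-1}\frac{m/k+i}{m+i}$. Each factor is at most
$\frac1k+\frac{t-1}m$.
\end{proof}

\subsection{The ensemble and its incompressibility}

Given unitary operators $U_1,\dots,U_N$ on $\C^m$, we form an ensemble of $n=kN$
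equally likely states as in Refs.~\cite{JRS03,BN20}:
\begin{equation}
\label{eq-ensemble}
P_x=U_iQ_jU_i^*,\qquad \rho_x=\frac km\,P_x,\qquad x=(i,j)\in[N]\times[k].
\end{equation}

\begin{theorem}
\label{thm-overlap}
There is an ensemble of the form~\eqref{eq-ensemble} such that for every
$d\ge1$, every channel $\Psi$ from $\C^d$ to $\C^m$, and all states $\sigma_x$
on $\C^d$,
\[
\frac1n\sum_x\Tr\big(P_x\Psi(\sigma_x)\big)\;\le\;4\Big(\frac1k+\frac dm\Big).
\]
\end{theorem}

\begin{proof}
Draw $U_1,U_2,\dots$ independently from the Haar measure. For each $t$, the
matrices $\frac1k\sum_j(U_iQ_jU_i^*)^{\otimes t}$ are bounded, independent, and
identically distributed, with mean $\E[\bP^{\otimes t}]$. By the law of large
numbers, we can fix $N$ and $U_1,\dots,U_N$ so that
\[
\Big\|\frac1n\sum_xP_x^{\otimes t}-\E[\bP^{\otimes t}]\Big\|\;\le\;k^{-t}
\qquad\text{for all }t\in[m].
\]
Taking the trace against $\omega^{\otimes t}$ and using Lemma~\ref{lem-output},
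we get
\begin{equation}
\label{eq-design}
\frac1n\sum_x(\Tr P_x\omega)^t\;\le\;2\Big(\frac1k+\frac tm\Big)^t
\qquad\text{for all states }\omega\text{ and all }t\in[m].
\end{equation}

Now let $d$, $\Psi$, and $(\sigma_x)$ be arbitrary. The claim is trivial if
$d>m$, so assume $d\le m$. Let $\ket{\bv}$ be a uniformly random unit vector in
$\C^d$. Then
\begin{align*}
\Big(\frac1n\sum_x\Tr\big(P_x\Psi(\sigma_x)\big)\Big)^d
&\;\le\;\frac1n\sum_x\norm{\Psi^*(P_x)}^d\\
&\;\le\;2^{2d-1}\;\E\Big[\frac1n\sum_x
   \big(\Tr P_x\Psi(\proj{\bv})\big)^d\Big]\\
&\;\le\;4^d\Big(\frac1k+\frac dm\Big)^d .
\end{align*}
The first step uses $\Tr(P_x\Psi(\sigma_x))\le\norm{\Psi^*(P_x)}$ and the
convexity of $y\mapsto y^d$ on $[0,\infty)$. The second is Lemma~\ref{lem-input}
with $X=\Psi^*(P_x)$ and $t=d$. The third is Eq.~\eqref{eq-design} with
$\omega=\Psi(\proj{\bv})$, a state that does not depend on $x$. Taking $d$th
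roots completes the proof.
\end{proof}

\subsection{Application to communication and entanglement costs}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take the ensemble given by Theorem~\ref{thm-overlap}.

\emph{(i)} Since $\frac1n\sum_xP_x=\id/k$, the average state is $\id/m$, and
$\rI(A:B)_\tau=\log m-\log(m/k)=\log k$. The inequality $\rho_x\le k\cdot\id/m$
gives $\Imax(A:B)_\tau\le\log k$. Conversely, if $\rho_x\le2^\lambda\sigma$ for
all $x$, then $1\le2^\lambda\Tr(P_x\sigma)$, and averaging over $x$ gives
$2^\lambda\ge k$.

\emph{(ii)} Let $q=\big\lceil\sqrt{k\ln(4/\epsilon)}\,\big\rceil$. The parties
share $q^2$ copies of the state $m^{-1/2}\sum_{y\in[m]}\ket{y}\ket{y}$. Alice
measures her half of each copy with $\{P_x^{\mathsf T},\id-P_x^{\mathsf T}\}$.
The first outcome has probability $1/k$ and leaves Bob's half in the state
$\rho_x$. She tells Bob the index of the first copy with this outcome, or an
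arbitrary index if there is none, and he outputs his half of that copy. The
probability that there is none is $(1-1/k)^{q^2}\le\epsilon/4$, so the error is
at most $\epsilon/2$ for every $x$. With further shared entanglement, superdense
coding~\cite{BW92} conveys one of $q^2$ indices in a register of dimension $q$.
Finally, $\log q\le\frac12\log k+\frac12\log\ln\frac4\epsilon+1$.

\emph{(iii)} Consider a protocol with average error at most $\epsilon/2$ whose
costs add up to $\log d$. Write its outputs as in Eq.~\eqref{eq-protocol}. Since
$\Tr(P_x\rho_x)=1$, Eq.~\eqref{eq-test} and Theorem~\ref{thm-overlap} give
\[
\frac34\;\le\;1-\frac\epsilon4
\;\le\;\frac1n\sum_x\Tr\big(P_x\Psi(\sigma_x)\big)
\;\le\;\frac4k+\frac{4d}m\;\le\;\frac23+\frac{4d}m .
\]
Thus $d\ge m/48$.
\end{proof}

\section{Concluding remarks}

The lower bound uses only the positivity of Bob's map, rather than complete
positivity. It also applies to larger errors: for average error
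$\eta\in[0,2]$, the last step gives $d/m\ge(2-\eta)/8-1/k$.

The ensemble is not explicit, and the law of large numbers does not tell us its
size. The appendix shows that $km^3$ states suffice, with a slightly worse
additive constant, but again by a random choice. It would be interesting to have
an equally short proof for an explicit ensemble of polynomial size.

\begin{thebibliography}{99}

\bibitem{BN20}
S.~Bab Hadiashar and A.~Nayak.
On the entanglement cost of one-shot compression.
\emph{Quantum} 4, 286, 2020. arXiv:1905.02110.

\bibitem{BNR18}
S.~Bab Hadiashar, A.~Nayak, and R.~Renner.
Communication complexity of one-shot remote state preparation.
\emph{IEEE Transactions on Information Theory} 64(7), 2018. arXiv:1802.07795.

\bibitem{Barvinok02}
A.~Barvinok.
Estimating maximum by moments for functions on orbits.
arXiv:math/0201020, 2002.

\bibitem{BW92}
C.~H. Bennett and S.~J. Wiesner.
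Communication via one- and two-particle operators on Einstein--Podolsky--Rosen
states. \emph{Physical Review Letters} 69, 2881--2884, 1992.

\bibitem{Harrow13}
A.~W. Harrow.
The church of the symmetric subspace.
arXiv:1308.6595, 2013.

\bibitem{JRS03}
R.~Jain, J.~Radhakrishnan, and P.~Sen.
A direct sum theorem in communication complexity via message compression.
In \emph{Proceedings of ICALP}, pages 300--315, 2003.

\bibitem{JRS05}
R.~Jain, J.~Radhakrishnan, and P.~Sen.
Prior entanglement, message compression and privacy in quantum communication.
In \emph{Proceedings of the IEEE Conference on Computational Complexity}, pages
285--296, 2005.

\bibitem{KL26}
S.~Kundu and O.~Lalonde.
Near-optimal entanglement-communication tradeoffs for remote state preparation.
arXiv:2602.09428, 2026.

\bibitem{Watrous18}
J.~Watrous.
\emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

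\bibitem{WCDHW26}
L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche, and A.~Winter.
Incompressible quantum information.
arXiv:2611.28361, 2026.

\end{thebibliography}

\appendix

\section{Ensembles of polynomial size}
\label{sec-size}

To bound the number of states, we replace the law of large numbers by a union
bound over a net of channels. This step follows the sampling strategy of
Refs.~\cite{JRS03,BN20}, with our two lemmas supplying the tail bound.

\begin{proposition}
\label{prop-size}
Let $a,b,\nu\in(0,1)$, and let $k,m,d,N$ be positive integers such that $k$
divides $m$ and
\[
k\ge\frac4a,\qquad
m\ge\frac{100}a\max\Big\{d,\;\ln\frac{\e}b\Big\},\qquad
N\ge\frac{100\,d^2m}{ab}\ln\frac3\nu .
\]
There is an ensemble of the form~\eqref{eq-ensemble}, with $n=kN$, such that for
every channel $\Psi$ from $\C^d$ to $\C^m$, fewer than $bn$ indices $x$ satisfy
$\norm{\Psi^*(P_x)}\ge a+\nu$.
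\end{proposition}

\begin{proof}
Fix $\Psi$ and let $t=\lceil am/12\rceil$, so that
$\frac1k+\frac{t-1}m\le\frac a3$. Lemmas~\ref{lem-input} and~\ref{lem-output}
give $\E\norm{\Psi^*(\bP)}^t\le2^{d+t}(a/3)^t$. By Markov's inequality and
$\ln\frac32>\frac25$,
\[
\Pr\big[\norm{\Psi^*(\bP)}\ge a\big]\;\le\;2^d(2/3)^t\;\le\;p,
\qquad\text{where }p=\exp\Big(\frac{am}{100}-\frac{am}{30}\Big).
\]
The assumption on $m$ implies that $\e p/b<\exp(-am/100)$. In particular, $p<b$.

Draw $U_1,\dots,U_N$ independently from the Haar measure, and let $Z_i$ be the
fraction of $j\in[k]$ with $\norm{\Psi^*(P_{(i,j)})}\ge a$. The $Z_i$ are
independent, lie in $[0,1]$, and have mean at most $p$. Convexity gives
$\E[(b/p)^{Z_i}]\le1+(b/p-1)p\le\e^b$. Another application of Markov's
inequality yields
\begin{equation}
\label{eq-tail}
\Pr\Big[\sum_iZ_i\ge bN\Big]\;\le\;\Big(\frac{\e p}b\Big)^{bN}
\;<\;\exp\Big(-\frac{abmN}{100}\Big)\;\le\;\Big(\frac\nu3\Big)^{d^2m^2}.
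\end{equation}

The real-linear maps from Hermitian operators on $\C^m$ to those on $\C^d$ form
a space of dimension $d^2m^2$. Give it the norm induced by the operator norms.
Adjoints of channels are positive and unital, so they lie in its unit ball.
Choose a maximal set of such adjoints with pairwise distances greater than
$\nu$. The balls of radius $\nu/2$ around them are disjoint and lie in a ball of
radius $1+\nu/2$, so the set has at most $(3/\nu)^{d^2m^2}$ elements. By
Eq.~\eqref{eq-tail}, some choice of $U_1,\dots,U_N$ has $\sum_iZ_i<bN$ for every
element of the set. The adjoint of any channel is within $\nu$ of one of these
elements, and $\norm{P_x}=1$, so the claim follows.
\end{proof}

With $a=1-\epsilon/2-\nu$ and $b=1-\beta$, the hypotheses of
Ref.~\cite[Theorem~3.3]{BN20} imply those above. Eq.~\eqref{eq-test} then gives
the conclusion of that theorem: for every channel $\Psi$ and all states
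$\sigma_x$ on $\C^d$, more than $\beta n$ indices satisfy
$\trnorm{\rho_x-\Psi(\sigma_x)}>\epsilon$. The next statement implies the bound
on the sum of costs in Ref.~\cite[Corollary~3.5]{BN20}.

\begin{corollary}
Let $k\ge6$ divide $m$. For every integer $N\ge m^3$, Theorem~\ref{thm-main}
holds with $n=kN$ and with $\log m-10$ as the lower bound in part~(iii).
\end{corollary}

\begin{proof}
The proofs of (i) and (ii) apply to every ensemble of the
form~\eqref{eq-ensemble}. Part~(iii) is trivial if $m\le2^{10}$. Otherwise, apply
Proposition~\ref{prop-size} with $a=2/3$, $b=\nu=1/25$, and
$d=\lfloor m/150\rfloor$. Its hypotheses hold because $d\ge6>\ln(25\e)$ and
$3750\,d^2m\ln75\le m^3$. For every channel $\Psi$ from $\C^d$ to $\C^m$ we get
\[
\frac1n\sum_x\norm{\Psi^*(P_x)}\;\le\;a+\nu+b\;=\;\frac{56}{75}\;<\;\frac34 .
\]
The same holds for smaller input dimensions, since a channel on a subspace of
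$\C^d$ extends to a channel on $\C^d$. By Eqs.~\eqref{eq-test}
and~\eqref{eq-protocol}, a protocol with average error at most $1/2$ makes this
average at least $3/4$. The input dimension of its channel thus exceeds $m/150$,
and its total cost exceeds $\log m-10$.
\end{proof}

\end{document}
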